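# Sparse projections and the sparse efficient frontier in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting is enough to project onto the sparse vectors of a simplex. One more linear constraint makes the projection NP-hard, and sparse Markowitz selection is NP-hard with a single risk factor. We show that small noise removes this hardness. Consider minimizing a positive diagonal quadratic plus an arbitrary function of $m$ linear forms over the $s$-sparse vectors in $\mathbb R^p$, with or without sign constraints. Suppose each diagonal entry is multiplied by an independent uniform factor in $[1,1+\sigma]$. In expected time $(p/\sigma)^{O(m)}$ we compute one list that contains the support of every minimizer, for every such function and every $s$. The forms may have any size and conditioning, and the length of the list is optimal up to the constant in the exponent. Hence, for a fixed number of factors, the entire cardinality-constrained efficient frontier is computable exactly in smoothed polynomial time. The method also gives exact projections when only the projected point is perturbed, and a fully polynomial approximation scheme when nothing is perturbed.

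## 1 Introduction

Portfolios and mixture weights lie in a simplex, and we often want few of their entries to be nonzero. The $\ell_1$-norm is constant on the standard simplex, so it cannot express this preference. Kyrillidis, Becker and Cevher [1] therefore imposed the cardinality constraint directly. They proved that keeping the $s$ largest entries yields the exact sparse projection onto the standard simplex. For the general simplex, which allows negative entries, they selected among $s+1$ supports obtained by shifting and thresholding. An exact projector for that case appeared in [2], and Beck and Hallak [3] treated all permutation-invariant convex sets.

These projectors depend on symmetry, which their motivating application lacks. In the Markowitz problem we minimize $\beta^T\Sigma\beta$ over sparse portfolios with a prescribed return. The covariance is usually a factor model, $\Sigma=\operatorname{diag}(d)+FF^T$, where $F$ has few columns. Projected gradient methods find critical points of this problem [1]. Global solutions come from mixed-integer methods without polynomial guarantees [4, 5], and the sparse efficient frontier is often traced heuristically [6].

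In the worst case there is little more to hope for. With $\Sigma=I$ and returns $\mu_i=2^i$, each of the $\binom ps$ supports is needed somewhere on the frontier. However, this example relies on exactly tuned variances, while real variances are estimates. We therefore use smoothed analysis [7]: an adversary chooses the instance, and a small part of it is then perturbed at random.

**Contributions:** For a diagonal quadratic coupled through $m$ linear forms, we prove the following.

1. Under relative noise of size $\sigma$ on the diagonal, we list the optimal supports for all couplings and all sparsity levels in expected time $(p/\sigma)^{O(m)}$ (Theorem 1). This yields the exact sparse efficient frontier of a factor model (Corollary 1).
2. On the standard simplex, it also suffices to perturb only the linear term, that is, the point being projected (Theorem 2).
3. Without noise, a list of length $(p/\varepsilon)^{O(m)}$ is within a factor $1+\varepsilon$ of optimal and violates no constraint (Theorem 3).
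4. An exact list may need $(p/\sigma)^{\Omega(m)}$ supports (Theorem 4).

We know of no earlier smoothed polynomial bound for these problems. The closest works concern low rank in the worst case. Yi and Li [8] prove that sparse ridge regression is NP-hard for every fixed rank of at least two, and give approximation algorithms. Gondauri [9] studies equally weighted one-factor portfolios. The Shapley–Folkman bounds of [10] loosen the cardinality constraint by about the rank. Polynomial lists are known for constant-rank sparse PCA [11] and for a multiple of the identity *minus* a low-rank matrix [12]. In those problems the optimal supports are threshold sets, which fails here.

The general smoothed results of [13, 14] concern linear objectives over integer vectors, and the Pareto bounds of [14, 15] perturb all objectives but one. Our variables are continuous, only one vector is random, and the bound covers a continuum of instances at once. In the convex setting, the nearest analogue is the smoothed bound on the Lasso path [16]. We borrow the list-based dynamic program of [17], maximum-volume bases as used in [18], and the isolation principle of [19, 13, 14].

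**Notation:** Let $\mathcal N=\{1,\dots,p\}$ with $p\ge2$, and let $\Sigma_s$ be the set of vectors with at most $s$ nonzero entries. Write $\Delta_\lambda=\{\beta:\sum_i\beta_i=\lambda\}$ and $\Delta_\lambda^+=\Delta_\lambda\cap\mathbb R_+^p$. The indicator vector of $S$ is $\mathbb 1_S$, and $\|\beta\|_d^2=\sum_id_i\beta_i^2$. The matrix $A\in\mathbb R^{m\times p}$ has columns $a_i$, and $a_0=0$. We assume $1\le m\le p$, since for $m>p$ we may list all supports. Constants in $O(\cdot)$ are absolute. Arithmetic operations, comparisons, and taking the integer part of a number or of its logarithm have unit cost.

## 2 Preliminaries

**Problem statement:** Fix $K=K_1\times\dots\times K_p$, where each $K_i$ is $\mathbb R$ or $\mathbb R_+$.

**Problem 1.** *Given $d\in\mathbb R^p_{>0}$, $A$, $s$ and any $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, find*
$$\beta^\star\in\operatorname*{arg\,min}_{\beta\in K\cap\Sigma_s}\ \|\beta\|_d^2+h(A\beta).$$

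**Problem 2.** *Solve Problem 1 with the term $-2w^T\beta$ added to the objective.*

Minimizers are always understood to have finite value.

**Remark 1.** The projections of [1] are Problem 2 with $d=\mathbb 1$, $A=\mathbb 1^T$ and $h$ the indicator of $\{\lambda\}$. Problem 2 becomes Problem 1 when $w^T$ is added as a row of $A$. We keep the two apart because we perturb them differently.

**Noise:** Our condition on the diagonal concerns relative perturbations.

**Definition 1** (Smooth diagonal). *The vector $d$ is $\phi$-smooth if its entries are independent and each $\log_4d_i$ has a density $f_i$ with*
$$\sum_{k\in\mathbb Z}\ \sup_{[k,k+1]}f_i\le\phi .$$

Necessarily $\phi\ge1$. If $d_i$ is uniform on $[\bar d_i,(1+\sigma)\bar d_i]$ with $\sigma\le1$, then $f_i\le2\ln4/\sigma$ and at most two terms are nonzero. Thus $\phi=6/\sigma$ works for all $\bar d_i>0$.

**A reformulation:** We can remove $h$ and $s$ from the discussion.

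**Definition 2** (Efficient support). *A vector $\beta\in K$ is efficient if no $\beta'\in K$ satisfies*
$$A\beta'=A\beta,\qquad \|\beta'\|_0\le\|\beta\|_0,\qquad \|\beta'\|_d<\|\beta\|_d .$$
*The support of such a vector is an efficient support.*

**Remark 2.** Every minimizer of Problem 1 is efficient, and so is every positive multiple of an efficient vector. Replacing $(a_i,d_i)$ by $(2^ka_i,4^kd_i)$ merely rescales $\beta_i$ by $2^{-k}$. Taking $k=k_i:=-\lceil\log_4d_i\rceil$, we may assume
$$c_i:=1/d_i\in[1,4)\qquad\text{for all } i.\tag{1}$$

## 3 Listing the efficient supports

The relaxed selector of [1] thresholds scores determined by a Lagrange multiplier. We will show that an efficient support obeys such a rule outside a *band* of intermediate scores, once $O(m)$ columns have been guessed. Inside the band we use dynamic programming.

Let $N\ge5mp$ be a multiple of $4$, and put
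$$L=2m+2,\qquad \eta=31m^3p^2/N^2 .$$

**Definition 3** (Frame). *A frame consists of four objects.*

1. *A set $E\subseteq\mathcal N$ with $|E|\le2m+1$.*
2. *A box $\bar Z=\{\sum_{b\in B}x_ba_b:|x_b|\le\bar\rho_b\}$. The columns indexed by $B$ are independent. Each $\bar\rho_b$ is the absolute value of the $b$-th coordinate, in this basis, of one of the vectors $a_0,\dots,a_p$ lying in their span.*
3. *A box $Y=\{\sum_{l\in C}\alpha_la_l:|\alpha_l|\le1\}$, where the columns indexed by $C$ are independent.*
4. *A vector $\bar\tau\in\mathbb R^m$ solving $m$ independent equations $\langle a,\bar\tau\rangle=k/N$. In each equation, $a$ is a column of $A$ or a standard basis vector, and $k$ is an integer with $|k|\le LN$.*

The indices and integers that specify a frame form its *code*. There are $(pN)^{O(m)}$ possible codes, and this set does not depend on the data. At most $4m$ columns named in a code determine whether it is valid, and determine $\bar Z$, $Y$ and $\bar\tau$.

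Given a frame, set $\bar t_j=\langle a_j,\bar\tau\rangle$. Define the forced set and the band by
$$P=\{j\notin E:\ a_j\in\bar Z,\ \bar t_j\in K_j,\ |\bar t_j|\ge L\},$$
$$J=\{j\notin E:\ a_j\in\bar Z\cap Y,\ \bar t_j\in K_j,\ \tfrac14\le|\bar t_j|<L\}.$$
For $j\in J$, write $a_j=\sum_{l\in C}\alpha_{jl}a_l$. The *label* and the *gain* of $j$ are
$$v_j=\big(\lfloor Nc_j\bar t_j\alpha_{jl}\rfloor\big)_{l\in C},\qquad g_j=c_j\bar t_j^{\,2}.$$
A set $T\subseteq J$ has *state* $(|T|,\sum_{j\in T}v_j)$ and gain $G(T)=\sum_{j\in T}g_j$. Label entries lie in $[-4LN,4LN]$, so the states range over a fixed set of size $(pN)^{O(m)}$.

**Algorithm 1: Band selector**

1. $\mathcal F\leftarrow\{\emptyset\}$.
2. For each $j\in J$, in increasing order:
   - Add $T\cup\{j\}$ to $\mathcal F$ for every $T\in\mathcal F$. {Extend}
   - Delete each $T$ for which some $T'\in\mathcal F$ with the same state has $G(T')>G(T)+\eta$. {Prune}
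3. Return $\mathcal F$.

**Algorithm 2: Universal selector**

1. Rescale the columns so that (1) holds.
2. $\mathcal L\leftarrow\{S\subseteq\mathcal N:|S|\le m\}$.
3. For every frame and every $T$ returned by Algorithm 1, add $E\cup P\cup T$ to $\mathcal L$.

Neither algorithm reads $h$ or $s$. To solve Problem 1, we minimize its objective on each $S\in\mathcal L$ with $|S|\le s$. This last step is convex whenever $h$ is.

## 4 Main results

**Remark 3.** Among the sets $T\subseteq J\cap\{1,\dots,k\}$ with state $\omega$, let $\mathcal F_k(\omega)$ consist of those whose gain is within $\eta$ of the largest. After the indices up to $k$ have been processed, Algorithm 1 holds exactly $\bigcup_\omega\mathcal F_k(\omega)$.

Indeed, if $T\in\mathcal F_k(\omega)$, then $T\setminus\{k\}$ lies in some $\mathcal F_{k-1}(\omega')$. Otherwise we could replace it by a set of the same state and improve $T$ by more than $\eta$. By induction, all of $\mathcal F_k(\omega)$ is present before pruning, including a maximizer. Pruning then removes exactly the other sets.

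### 4.1 Exact solutions with a perturbed diagonal

**Theorem 1.** *For every $d$, the list $\mathcal L$ contains every efficient support. If $A$ is fixed, $d$ is $\phi$-smooth and $N=150000\,m^5p^3\lceil\phi\rceil$, then the expected length of $\mathcal L$ and the expected running time of Algorithm 2 are $(p\phi)^{O(m)}$.*

In particular, $h$ and $s$ may be chosen after the noise is revealed. We first attach a frame to each efficient vector, and then count the sets kept in a frame.

**The frame of an efficient vector.** Assume (1). Let $\beta$ be efficient, with support $S$ and $|S|>m$. Let $M\subseteq S$ index $m+1$ entries of smallest magnitude. Scale $\beta$ so that the largest of these magnitudes is $1$.

Small changes on $S$ preserve membership in $K$. Efficiency therefore gives a Lagrange multiplier $\tau\in\mathbb R^m$ such that the scores $t_j=\langle a_j,\tau\rangle$ satisfy
$$\beta_i=c_it_i\qquad(i\in S).\tag{2}$$
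Any such multiplier will do. If $A\delta=0$, then $\sum_jt_j\delta_j=0$, and so
$$\|\beta+\delta\|_d^2-\|\beta\|_d^2=\|\delta\|_d^2-2\sum_{j\notin S}t_j\delta_j .\tag{3}$$

Put $\rho_i=\min(|\beta_i|,1)$. Among the vectors $\rho_ia_i$, $i\in S$, choose a basis of their span with maximum volume, and let $B$ index it. Set
$$E=B\cup M,\qquad Z=\Big\{\sum_{b\in B}x_ba_b:|x_b|\le\rho_b\Big\}.$$
By Cramer's rule and maximality,
$$\rho_ia_i\in Z\qquad(i\in S).\tag{4}$$
Let $\bar\rho_b$ be the largest absolute $b$-th coordinate among those of $a_0,\dots,a_p$ that lie in $Z$. The resulting box $\bar Z\subseteq Z$ contains the same columns as $Z$.

Next, cut the real line at the multiples of $1/N$ in $[-L,L]$. This gives closed segments and two closed rays, which we call pieces. For each column or standard basis vector $a$, choose a piece containing $\langle a,\tau\rangle$. The vectors whose inner products lie in all the chosen pieces form a nonempty polyhedron containing no line. Let $\bar\tau$ be a vertex of it. Then $\bar\tau$ has the form required by Definition 3, and
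$$t_j\text{ and }\bar t_j\text{ lie in a common piece, for every }j.\tag{5}$$

Finally, let $J_0$ be defined like $J$, but without the condition $a_j\in Y$. Let $C\subseteq J_0$ index a maximum-volume basis of the columns in $J_0$. Cramer's rule puts all these columns in $Y$, so $J=J_0$. This completes the frame.

**Lemma 1.** *For this frame, $E\cup P\subseteq S\subseteq E\cup P\cup J$.*

*Proof.* By construction $E\subseteq S$. Let $j\in S\setminus E$. Then $|\beta_j|\ge1$, so $a_j\in\bar Z$ by (4). By (1) and (2), $t_j\in K_j$ and $|t_j|>1/4$. Since $\pm1/4$ are cut points, (5) gives $\bar t_j\in K_j$ and $|\bar t_j|\ge1/4$. Hence $j\in P\cup J$.

Now suppose that $j\in P\setminus S$. By (5), $t_j\in K_j$ and $|t_j|\ge L-1/N>2m+1$. As $|M|>|B|$, there is some $i\in M\setminus B$. We have $|\beta_i|\le1$, so $\beta_ia_i\in Z$ by (4). Also $a_j\in Z$. Therefore
$$\beta_ia_i-\operatorname{sign}(t_j)a_j=\sum_{b\in B}x_ba_b\qquad\text{with }|x_b|\le2 .$$
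Define $\delta_j=\operatorname{sign}(t_j)$, $\delta_i=-\beta_i$ and $\delta_b=x_b$ for $b\in B$, with zeros elsewhere. Then $A\delta=0$ and $\|\delta\|_d^2\le4m+2$.

Let $\gamma\in(0,1]$ be the first value at which an entry of $\beta+\gamma\delta$ indexed by $S$ vanishes. That vector lies in $K$ and has at most $|S|$ nonzero entries. By (3), its squared norm differs from that of $\beta$ by at most $\gamma(4m+2-2|t_j|)$, which is negative. This contradicts efficiency. □

Thus $S=E\cup P\cup T$ with $T=S\cap J$. The next lemma shows that rounding at scale $1/N$ costs only order $1/N^2$.

**Lemma 2.** *Let $T'\subseteq J$ have the same state as $T$. There is $\beta'\in K$, supported in $E\cup P\cup T'$, such that $A\beta'=A\beta$ and*
$$\|\beta'\|_d^2\le\|\beta\|_d^2-\big(G(T')-G(T)\big)+\eta .$$

*Proof.* For $j\in J$, (5) gives $t_j\in K_j$ and $|t_j-\bar t_j|\le1/N$. Let $z=\mathbb 1_{T'}-\mathbb 1_T$, and write
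$$u=\sum_{j\in J}z_jc_jt_ja_j=\sum_{l\in C}u_la_l,\qquad \bar u=\sum_{j\in J}z_jc_j\bar t_ja_j=\sum_{l\in C}\bar u_la_l .$$
The states agree, so $\sum_jz_jv_j=0$. It follows that $|\bar u_l|\le p/N$. Since $c_j<4$ and $|\alpha_{jl}|\le1$, we also get $|u_l|\le5p/N$.

Each $a_l$ with $l\in C$ lies in the symmetric convex set $Z$. Hence
$$u=\sum_{b\in B}x_ba_b,\qquad |x_b|\le\frac{5mp}{N}\rho_b\le|\beta_b| .$$
Put $\delta_j=z_jc_jt_j$ on $J$ and $\delta_b=-x_b$ on $B$, with zeros elsewhere, and let $\beta'=\beta+\delta$. Then $A\delta=0$. By (2), the entries on $T\setminus T'$ become zero. The new entries $c_jt_j$ lie in $K_j$, and no entry on $B$ crosses zero. So $\beta'\in K$, and its support is as claimed. Equation (3) gives
$$\|\beta'\|_d^2-\|\beta\|_d^2=-\sum_{j\in J}z_jc_jt_j^2+\sum_{b\in B}d_bx_b^2 .$$
The last sum is at most $25m^3p^2/N^2$. Moreover,
$$\Big|\sum_{j\in J}z_jc_j(t_j^2-\bar t_j^{\,2})\Big|=|\langle\tau-\bar\tau,u+\bar u\rangle|=\Big|\sum_{l\in C}(t_l-\bar t_l)(u_l+\bar u_l)\Big|\le\frac{6mp}{N^2}.$$
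Finally, $\sum_jz_jc_j\bar t_j^{\,2}=G(T')-G(T)$, and the two errors add up to at most $\eta$. □

For the count we use Pajor's lemma [20]: a family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets. Here $I$ is *shattered* if every subset of $I$ equals $T\cap I$ for some $T\in\mathcal F$. We combine it with an isolation argument in which the feasible family may depend on the noise.

**Lemma 3.** *Let $(x_j,g_j)$, $j\in\mathcal N$, be independent random pairs, where $g_j$ is real and the type $x_j$ takes finitely many values. Let $\mathcal C(x)$ be a family of subsets of $\{j:x_j\neq\bot\}$ that is determined by the types. Let $\mathcal F$ consist of its members whose gain $G(T)=\sum_{j\in T}g_j$ is within $\eta$ of the largest. Then*
$$\mathbb E|\mathcal F|\le\prod_j(1+\pi_j),\qquad \pi_j=\sum_{v\ne\bot}\ \sup_{z\in\mathbb R}\Pr\big[x_j=v,\ |g_j-z|\le\eta\big].$$

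*Proof.* Fix $I\subseteq\mathcal N$ and condition on the pairs outside $I$. If $I$ is shattered, no type on $I$ equals $\bot$. Fix candidate types $(v_i)_{i\in I}$, all different from $\bot$. They determine $\mathcal C$ and the numbers
$$W(U)=\max\{G(T\setminus I):T\in\mathcal C,\ T\cap I=U\},\qquad U\subseteq I .$$
Suppose these types occur and $\mathcal F$ shatters $I$. Then, for each $i\in I$, both $W(\emptyset)$ and $W(\{i\})+g_i$ lie at most $\eta$ below the largest gain. Hence
$$|g_i-W(\emptyset)+W(\{i\})|\le\eta\qquad(i\in I).$$
By independence, this event has probability at most $\prod_{i\in I}\sup_z\Pr[x_i=v_i,\ |g_i-z|\le\eta]$. Summing over the candidate types shows that $I$ is shattered with probability at most $\prod_{i\in I}\pi_i$. Now sum over $I$ and apply Pajor's lemma. □

We apply Lemma 3 to $\mathcal F_k(\omega)$, with $x_j=v_j$ for $j\in J$ and $x_j=\bot$ otherwise. Although labels have up to $m$ coordinates, a single random parameter produces few of them.

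**Lemma 4.** *Suppose that, whenever $j\in J$, each $Nc_j\bar t_j\alpha_{jl}$ equals a fixed polynomial of degree at most two in one real parameter. Then $v_j$ takes at most $150m^2N$ values.*

*Proof.* When $j\in J$, these polynomials have absolute value below $4LN$. Cut the parameter line wherever a nonconstant one takes an integer value in $[-4LN,4LN]$. There are at most $2m(8LN+1)$ cuts. Each cut point and each remaining open interval contributes at most one label. The bound follows from $L\le4m$. □

*Proof of Theorem 1.* Efficient supports of size at most $m$ are listed in step 2. For a larger one, take the frame constructed above. The vector $\beta'$ of Lemma 2 has at most $|S|$ nonzero entries, because $|T'|=|T|$. Efficiency thus forces $G(T')\le G(T)+\eta$ for every $T'$ with the state of $T$. By Remark 3, Algorithm 1 returns $T$, so $S\in\mathcal L$.

For the running time, condition on the exponents $k_j$ of Remark 2. The rescaled matrix and all its frames are then fixed, and the $c_j$ remain independent. Let $I_j$ be the unit interval to which $k_j$ confines the original $\log_4d_j$. The conditional density of $c_j$ is at most
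$$\phi_j=\sup_{I_j}f_j\Big/\int_{I_j}f_j .$$
As functions of the exponents, the $\phi_j$ are independent, and $\mathbb E\phi_j\le\phi$ by Definition 1.

Fix a frame and $j\in J$. Since $\bar t_j^{\,2}\ge1/16$, the event $|g_j-z|\le\eta$ confines $c_j$ to an interval of length at most $32\eta$. Lemma 4 applies with parameter $c_j$, so
$$\pi_j\le150m^2N\cdot32\eta\,\phi_j\le\frac{\phi_j}{p\phi}.\tag{6}$$
Apply Lemma 3 and average over the exponents. For each code, each $k$ and each $\omega$, we obtain
$$\mathbb E|\mathcal F_k(\omega)|\le(1+1/p)^p\le e,$$
where invalid codes contribute nothing.

There are $(pN)^{O(m)}$ such triples. If the sets are stored by state, the total work is at most a polynomial in $p$ times the sum of $1+|\mathcal F_k(\omega)|$ over the triples. Its expectation is $(pN)^{O(m)}=(p\phi)^{O(m)}$. □

**Remark 4.** Inequality (6) needs $N\eta$ to tend to zero as $N$ grows. An ordinary rounding error of order $1/N$ would not suffice. The square in Lemma 2 appears because the multiplier cancels the first-order cost of restoring the constraints.

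### 4.2 Exact solutions with a perturbed linear term

**Theorem 2.** *Fix $A$ and $d$ with all $d_i\le1$. Let the $w_i$ be independent, with densities at most $\phi$, where $\phi\ge1$. In expected time $(p\phi)^{O(m)}$ we can compute a list that contains, for all $h$ and $s$, the support of every minimizer $\beta$ of Problem 2 with $\|\beta\|_\infty\le1$.*

The last condition always holds on $\Delta_1^+$.

*Proof.* Add $w^T$ as the first row of $A$, and let $m$ now count the rows of the enlarged matrix. Run Algorithm 2 with $N$ as in Theorem 1, using only the frames with $\bar\tau_1\ge1/2$. Since $d_i\le1$, all $k_i$ are nonnegative. Rescaling therefore preserves both the density bound and the bound $\|\beta\|_\infty\le1$.

A minimizer $\beta$ is efficient for the enlarged matrix. On its support, it also locally minimizes $\|\beta\|_d^2-2w^T\beta$ with the original forms held fixed. So it has a multiplier whose first coordinate is $1$. If $|S|>m$, Section 4.1 divides $\beta$ by a number in $(0,1]$, and we may then take $\tau_1\ge1$ in (2). The numbers $\tau_1$ and $\bar\tau_1$ share a piece, so $\bar\tau_1\ge1/2$. The frame of $\beta$ is therefore used, and its support is listed.

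For the count, fix a code and condition on the at most $4m$ columns that determine its frame. Each of these indices has $\pi_j\le1$. For any other $j$, the type and the gain depend only on $w_j$.

The score $\bar t_j$ is affine in $w_j$, with slope at least $1/2$. The column $a_j$ moves along a line, so its coordinates $\alpha_{jl}$ are affine in $w_j$ wherever they are defined. Thus Lemma 4 applies. The set $\{t:|t|\ge1/4,\ |c_jt^2-z|\le\eta\}$ has measure at most $8\eta$, so
$$\pi_j\le150m^2N\cdot16\eta\phi\le1/p .$$
Lemma 3 gives $\mathbb E|\mathcal F_k(\omega)|\le2^{4m}e$. Summing over codes, stages and states proves the time bound. □

### 4.3 Approximation without noise

**Theorem 3.** *For any $A$, $d$ and $\varepsilon\in(0,1]$, we can compute in time $(p/\varepsilon)^{O(m)}$ a list with the following property. For every $\beta\in K$, some listed set of size at most $\|\beta\|_0$ contains the support of a vector $\beta'\in K$ with*
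$$A\beta'=A\beta,\qquad\|\beta'\|_d^2\le(1+\varepsilon)\|\beta\|_d^2 .$$
*For rational data, all numbers computed have polynomial bit length.*

*Proof.* Take $N=12m^2p\lceil1/\varepsilon\rceil$, so that $4\eta\le\varepsilon$. Modify Algorithm 1 to keep one set of largest gain in each state. The induction of Remark 3 shows that it ends with a maximizer for every attained state. The time is $(pN)^{O(m)}$.

We may replace $\beta$ by a vector of least $d$-norm in $K\cap\Sigma_{\|\beta\|_0}$ with the same image. That vector is efficient. If it has at most $m$ nonzero entries, its support is listed. Otherwise, scale it as in Section 4.1, so that $\|\beta\|_d^2\ge1/4$. Let $T'$ be the set kept for the state of $T$. Lemma 2 gives $\|\beta'\|_d^2\le\|\beta\|_d^2+\eta\le(1+\varepsilon)\|\beta\|_d^2$.

All numbers arise from linear systems of order at most $m$, a bounded number of products, and sums of at most $p$ terms. This bounds their bit length. □

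### 4.4 The exponent is optimal

Call $T$ *necessary* if, for some $y$ and $s$, the problem $\min\{\|\beta\|_d^2:\beta\in K\cap\Sigma_s,\ A\beta=y\}$ is feasible and all its minimizers have support $T$.

**Theorem 4.** *Let $m\ge2$, $p\ge m^2$ and $4^{-p/m}\le\sigma\le1$. There is a matrix $A$ such that, for every $d\in[1,1+\sigma]^p$, at least $(p/\sigma)^{m/36}$ supports are necessary.*

*Proof.* Suppose first that $1/\sigma\le16p^3$, so that $p/\sigma\le p^6$. Take $a_i=(1,i,\dots,i^{m-1})$. Any $m$ columns are independent. Hence, if $|T|=\lfloor m/2\rfloor$, then $\mathbb 1_T$ is the only $|T|$-sparse vector with image $A\mathbb 1_T$. This gives at least $(p/m)^{\lfloor m/2\rfloor}\ge p^{m/6}$ necessary supports, which is enough.

Otherwise, put $q=\lfloor\log_4(1/(\sigma p))\rfloor$. Then $q\ge1$, $(m-1)q\le p$ and $2^q\ge(p/\sigma)^{1/4}$. Form $m-1$ blocks of $q$ columns, and let the remaining columns be zero. The first row equals $1$ on all blocks. Each other row equals $1,2,\dots,2^{q-1}$ on its own block and is zero elsewhere.

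Let $T$ be any set of block columns, and take $s=|T|$ and $y=A\mathbb 1_T$. A minimizer $\beta$ vanishes on the zero columns. It satisfies $\sum_i\beta_i=s$ and $\|\beta\|_2^2\le\|\mathbb 1_T\|_d^2\le(1+\sigma)s$. Let $S$ be a set of $s$ block columns containing its support. Then
$$\|\beta-\mathbb 1_S\|_2^2=\|\beta\|_2^2-s\le\sigma p\le4^{-q}.$$
Each block row has norm below $2^q$. Its integer values on $\mathbb 1_S$ and $\mathbb 1_T$ therefore differ by less than $1$, and so they agree. Uniqueness of binary expansions gives $S=T$, and the display shows that $\beta$ has no zero on $T$. Thus all $2^{(m-1)q}\ge(p/\sigma)^{m/8}$ sets $T$ are necessary. □

**Remark 5.** Without noise, even one instance is hard. On $\Delta_1\cap\Sigma_s$ we have $\|\beta\|_2^2\ge1/s$, with equality only at the vectors $\mathbb 1_S/s$ with $|S|=s$. Add the constraint $x^T\beta=0$, or the factor risk $(x^T\beta)^2$. The minimum is then $1/s$ exactly when $s$ of the $x_i$ sum to zero, which is an NP-complete subset-sum question.

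## 5 Applications

### 5.1 Portfolio optimization

Let $\Sigma=\operatorname{diag}(d)+FF^T$ with $F\in\mathbb R^{p\times r}$. Let $\mathcal P$ be $\Delta_1^+$ or $\Delta_1$, intersected with $q$ inequalities $H\beta\le y$. The sparse frontier is
$$V_s(\nu)=\min\{\beta^T\Sigma\beta:\ \beta\in\mathcal P\cap\Sigma_s,\ \mu^T\beta=\nu\}.$$

**Corollary 1.** *Let $F,\mu,H,y$ be arbitrary, and put $m=r+q+2$.*

1. *If $d$ is $\phi$-smooth, then $V_1,\dots,V_p$ consist of $(p\phi)^{O(m)}$ parabolic arcs and points in expectation. Allowing square roots, they can be computed exactly, with optimal portfolios, in expected time $(p\phi)^{O(m)}$.*
2. *For any feasible rational instance, a feasible portfolio with variance at most $(1+\varepsilon)V_s(\nu)$ can be found in time $(p/\varepsilon)^{O(m)}$ times a polynomial in the input length.*

*Proof.* Stack $\mathbb 1^T$, $\mu^T$, $F^T$ and $H$ into $A$. For each $S\in\mathcal L$ with $|S|\le s$, and each subset $Q$ of the inequalities, minimize $\beta^T\Sigma\beta$ subject to
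$$\beta_{S^c}=0,\qquad\mathbb 1^T\beta=1,\qquad\mu^T\beta=\nu,\qquad H_Q\beta=y_Q .$$
These equations are consistent for no $\nu$, one $\nu$, or all $\nu$. The minimizer is affine in $\nu$ and lies in $\mathcal P$ on a closed, possibly empty, interval. Its variance there is a parabolic arc lying on or above $V_s$.

Conversely, an optimal portfolio is efficient, so its support $S$ is listed. Let $Q$ be its active set. The portfolio is then a local, hence global, minimizer of the corresponding equality-constrained problem.

So $V_s$ is the lower envelope of $n\le2^q|\mathcal L|$ arcs. Such an envelope has $O(n\log 2n)$ pieces and is computable in $O(n\log^22n)$ operations [21]. Since $\log_2n\le p+q$, Theorem 1 proves the first claim.

For the second, solve the convex quadratic program on each set of size at most $s$ from Theorem 3. Each takes polynomial time [22]. Preserving $A\beta$ preserves the linear constraints and the nonnegative factor risk, so the best result is within a factor $1+\varepsilon$. □

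Minimizing $V_s(\nu)-\alpha\nu$ over the arcs solves the return-adjusted problem of [1] globally, for every $\alpha$.

### 5.2 Sparse projections with side constraints

Take $d=\mathbb 1$, and let $A$ stack $\mathbb 1^T$ and the $q$ rows of $H$. Suppose the $w_i$ are independent, with densities at most $\phi$, where $\phi\geq1$. Theorem 2, followed by the same enumeration of active sets, computes the exact Euclidean projection of $w$ onto
$$\Sigma_s\cap\Delta_1^+\cap\{\beta:H\beta\le y\}$$
in expected time $(p\phi)^{O(q+1)}$. The constraints are not perturbed, and one list serves every $y$ and $s$.

### 5.3 Best subset selection

Consider minimizing $\ell(X\beta)+\gamma\|\beta\|_2^2$ over $\Sigma_s$, where $X$ has rank $m$ and $\gamma>0$. Multiply the columns of $X$ by independent uniform factors $\xi_i\in[1,1+\sigma]$, with $\sigma\le1$. Let $A$ be a row basis of the unperturbed matrix. In the variables $\xi_i\beta_i$, we obtain Problem 1 with $d_i=\xi_i^{-2}$, and this diagonal is $O(1/\sigma)$-smooth.

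Theorem 1 therefore lists, in expected time $(p/\sigma)^{O(m)}$, the best subsets for all losses, responses, ridge parameters and sparsity levels. Without noise, Theorem 3 gives a fully polynomial approximation scheme for the fixed-rank ridge problem shown to be NP-hard in [8].

## 6 Conclusions

The projectors of [1] work because a short list of supports serves every value of the simplex parameter. Without symmetry, such a list can need exponentially many members. We have shown that small noise restores a polynomial list for any fixed number of linear forms, and that the growth of its exponent with $m$ is unavoidable. This places sparse portfolio selection with a fixed number of factors, including its whole frontier, in smoothed polynomial time.

The results have two limits. The constants and exponents are large, and we make no claim about practical speed. Also, upper bounds on individual positions cannot be included in general. With the bounds $\beta_i\le1/s$, the sparse simplex contains only the vectors $\mathbb 1_S/s$, and the row $(2^i)_i$ makes all of them necessary for every $d$.
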